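# When Can You Skip Exploration? An Exact Characterization of Greedy Learning in Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study greedy least-squares value iteration (Greedy-LSVI), which fits a linear model and acts on it with no bonus and no randomization. Existing guarantees assume diverse features, or give an exact condition only after the linear class is replaced by a finite one. We give a necessary and sufficient condition for sublinear regret on every finite-state linear MDP, for the algorithm started from spanning warm-up data. No margin, uniqueness or diversity assumption is made. The method is to treat estimation error as reward poisoning: Greedy-LSVI fails exactly when some perturbation that is free on a suboptimal set of actions makes that set strictly preferred. Otherwise it makes finitely many mistakes almost surely and has regret $O(T^{1-\alpha})$ for some $\alpha>0$. For almost every reward parameter, the regret is either bounded or linear. We also show that intermediate polynomial rates occur, and that deciding failure is NP-complete.

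## 1 Introduction

Deliberate exploration is often unavailable. A clinic may be unable to prescribe a treatment it believes inferior, and a platform cannot make users try products they dislike. Such systems refit a model and follow its recommendation, so it matters when this greedy rule learns.

For linear models, the usual answer is a sufficient condition: the features should be diverse enough to explore by themselves (Kannan et al., 2018; Bastani et al., 2021; Kim & Oh, 2024; Civitavecchia & Papini, 2025). Slivkins et al. (2025) obtained an exact condition for *finite* model classes. For infinite classes they obtained a partial result, for non-contextual bandits and subject to a margin. This leaves open the exact condition for ordinary linear regression. The linear class contains models with tied actions, and we will see that ties can decide the outcome.

We settle this question for finite-state linear MDPs, which include linear contextual bandits with finitely many contexts. Our starting point is the analysis of reward poisoning by Aguilar Escamilla et al. (2026). A perturbation orthogonal to the features that a policy visits costs nothing while that policy is followed, so attackability reduces to a convex program. We let the learner's own noise act as the attacker. Only free perturbations survive repeated sampling, and every free perturbation can be approximated by unlucky initial data.

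**Contribution 1: An exact characterization.** Greedy-LSVI converges almost surely. Its regret is linear if and only if one of finitely many linear programs has positive value. Otherwise it makes finitely many mistakes and has regret $O(T^{1-\alpha})$ (Theorem 4.2).

**Contribution 2: Bounded regret and the role of diversity.** Outside finitely many hyperplanes of reward parameters, the regret is bounded or linear (Theorem 5.1). Success for *all* reward parameters is equivalent to a full-rank condition on greedy policies (Theorem 5.2).

**Contribution 3: Limits on simpler answers.** Neither the weak nor the strict form of the existing "decoy" condition is exact for the linear class. The logarithmic-or-linear dichotomy of finite classes also fails, and the exact condition is NP-complete to test (Section 6).

## 2 Related Work

**Greedy Learning.** Lai & Robbins (1982) showed that iterated least squares can settle on a wrong control. The diversity results above give explicit rates and allow continuous states. Civitavecchia & Papini (2025) prove $O(\sqrt T)$ regret for Greedy-LSVI in this way.

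The closest work is by Slivkins et al. (2025). They call a model a *decoy* if its optimal policy is truly suboptimal, yet the model agrees with the truth on that policy. For finite classes, regret is linear when a decoy exists and $O(\log T)$ otherwise. Our failure event adapts theirs. Saravanan & Salla (2026) carry decoys over to Greedy-LSVI under linear Bellman completeness and relate them to on-policy geometry. Proposition 6.1 shows that single-policy decoys do not determine the regret of the warm-started algorithm.

**Poisoning and Self-Confirming Beliefs.** Null-space attacks were characterized for linear bandits by Wang et al. (2022) and for linear MDPs by Aguilar Escamilla et al. (2026), who also discuss target sets. We adapt their program but use none of their theorems. Beliefs that are correct only along the path of play are classical in adaptive control (Borkar & Varaiya, 1979; Kumar, 1990) and in games (Fudenberg & Levine, 1993). Papini et al. (2021) obtain constant regret for *optimistic* algorithms under a spanning condition.

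## 3 Problem Formulation

**Definition 3.1 (Linear MDP and support).** There are disjoint finite state sets $\mathcal S_1,\dots,\mathcal S_H$, finitely many actions per state, and an initial law $\rho$ on $\mathcal S_1$. Every state is reachable under some policy. Each pair $x=(s,a)$ at step $h$ has a feature $\phi(x)\in\mathbb R^{d_h}$ of norm at most 1, and these features span $\mathbb R^{d_h}$. As in Jin et al. (2020),
$$r(x)=\langle\phi(x),\theta_h\rangle,\qquad P(s'\mid x)=\langle\phi(x),\mu_h(s')\rangle .$$
The episode ends after step $H$. Actions at one state with equal features are identified.

For a possibly stochastic policy $\pi$, let $J(\pi)$ be its value and $\operatorname{supp}\pi$ the set of pairs it visits with positive probability. Put $J^*=\max_\pi J(\pi)$. A *suboptimal support* is the support of a policy with $J(\pi)<J^*$.

Observed rewards carry additive i.i.d. noise, independent of the transitions. The noise is centered and sub-Gaussian, with a bounded, everywhere positive density. Gaussian noise is an example.

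For $w=(w_1,\dots,w_H)$ define
$$Q_w(x)=\langle\phi(x),w_h\rangle,\qquad V_w(s)=\max_aQ_w(s,a),\qquad e_w(x)=Q_w(x)-r(x)-PV_w(x).$$
Here $V_w=0$ after step $H$, and $V_w(\rho)$ denotes the average under $\rho$. We call $e_w$ the *residual*.

### 3.1 Learner Model

The learner starts with $N_x^0\ge0$ independent samples (reward and next state) of each pair $x$. Call $x$ *warm* if $N_x^0\ge1$. We assume that the warm features span $\mathbb R^{d_h}$ at each step.

Fix $\lambda\ge0$. Before episode $t$, Greedy-LSVI computes, for $h=H,\dots,1$,
$$w_h^t=\arg\min_u\ \sum_{(x,y,s')}\big(\langle\phi(x),u\rangle-y-V_{w^t}(s')\big)^2+\lambda\|u\|^2, \tag{1}$$
where the sum runs over all step-$h$ samples collected so far. It then follows a deterministic policy $\pi_t$ that is greedy for $w^t$.

The regret is $\mathrm{Reg}(T)=\mathbb E\sum_{t\le T}(J^*-J(\pi_t))$. Let $M$ be the total number of episodes with $J(\pi_t)<J^*$.

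## 4 Theoretical Characterization of Failure/Success

Let $G(w)$ be the support of the policy that randomizes over *all* maximizers of $Q_w$.

**Definition 4.1 (Trap).** A parameter $w$ is *self-confirming* if $e_w=0$ on $G(w)$. It is a *trap* if also $V_w(\rho)<J^*$.

**Theorem 4.2.** For a support $\mathcal C$, with set of states $\mathcal S(\mathcal C)$, consider the linear program
$$\begin{aligned}
\epsilon(\mathcal C)=\max_{\epsilon\le1,\ w,\ v}\quad&\epsilon\\
\text{s.t.}\quad&Q_w(s,a)\le v(s)-\epsilon,&& s\in\mathcal S(\mathcal C),\ (s,a)\notin\mathcal C,\\
&Q_w(s,a)=v(s)=r(s,a)+Pv(s,a),&&(s,a)\in\mathcal C .
\end{aligned}\tag{2}$$
Let $\epsilon^*$ be the maximum of $\epsilon(\mathcal C)$ over suboptimal supports, with $\max\emptyset=-\infty$. Then $\epsilon^*>0$ if and only if a trap exists. Moreover:

1. Almost surely, $w^t$ converges to a self-confirming parameter. Every self-confirming parameter lies in the support of the law of this limit.
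2. If $\epsilon^*>0$, then $\mathrm{Reg}(T)=\Theta(T)$.
3. If $\epsilon^*\le0$, then $M<\infty$ almost surely, and $\mathrm{Reg}(T)=O(T^{1-\alpha})$ for some $\alpha>0$.

Constants and $\alpha$ depend on the instance. Whether greedy learning succeeds does not depend on $\lambda$, on the noise law, or on the size of the warm-up.

**Intuition for the Constraints.** Put $\theta_h^\dagger=w_h-\sum_{s'}\mu_h(s')V_w(s')$. Then $Q_w$ is the optimal $Q$-function for the true dynamics with reward parameter $\theta^\dagger$, and $e_w(x)=\langle\phi(x),\theta_h^\dagger-\theta_h\rangle$. So every estimation error, including error in the transitions, acts as a reward perturbation. The equalities in (2) make this perturbation free on $\mathcal C$. The inequalities keep the learner inside $\mathcal C$.

*Proof Sketch of Theorem 4.2.*

**Sufficiency (a trap implies failure).** With positive probability, the warm-up imitates the trap and all later sample averages on $\mathcal C$ stay near their means. The estimate then never leaves a neighborhood of the trap.

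**Necessity (failure implies a trap).** Residuals vanish on the span of frequently visited features. Orthogonally to that span, the estimate is fixed by a few noisy samples, so it has a density there. Hence an action tied with a frequent action must have its feature in the span. By linearity, its residual vanishes too, and it leads only to frequent states. The limit is therefore self-confirming.

Appendix B gives the full proof.

**Remark 4.3 (Technical challenge).** In a finite class, the fitted values on frequent pairs eventually become exact. Here they fluctuate forever, and different pairs can be sampled at very different rates. We need an error bound for each pair that depends only on its own count (Lemma A.2), and a way to separate frequent from rare pairs at a finite time (Appendix B.2).

## 5 Bounded Regret

Call a deterministic policy *regular* if it is the unique greedy policy of some $w$. In this section the features and dynamics are fixed, and $\theta=(\theta_1,\dots,\theta_H)$ varies.

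**Theorem 5.1.** For every $\theta$ outside a finite union of hyperplanes, exactly one of the following holds:

- There is a trap with a unique greedy policy, and $\mathrm{Reg}(T)=\Theta(T)$.
- There is no trap, $M$ has finite moments of all orders, and $\sup_T\mathrm{Reg}(T)<\infty$.

**Theorem 5.2.** The following are equivalent:

1. The regret is bounded for every $\theta$.
2. The regret is $o(T)$ for Lebesgue-almost every $\theta$.
3. For every regular policy and every $h$, the features it visits at step $h$ span $\mathbb R^{d_h}$.

Diversity assumptions are designed to give greedy play a nonsingular feature covariance. Theorem 5.2 shows that this property is necessary for a guarantee covering all rewards. For a given reward, Theorem 4.2 gives the exact requirement.

## 6 Examples and Hardness

The instances in this section have $H=1$, $\lambda=0$ and standard Gaussian noise. Write $\mathbf e_i$ for the unit vectors.

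**Proposition 6.1.** Take one state, $\theta=\mathbf e_2$, and one warm-up sample each of $\mathbf e_1$ and $\mathbf e_2$.

1. With actions $\{\pm\mathbf e_1,\mathbf e_2\}$, the regret is linear. Yet no parameter makes a suboptimal action *uniquely* optimal while predicting its mean correctly.
2. With actions $\{\pm\mathbf e_1,\pm\mathbf e_2\}$, the parameter $0$ makes $\mathbf e_1$ optimal and predicts its mean correctly. Yet $M<\infty$ almost surely, and $\Omega(T^{1/6})\le\mathrm{Reg}(T)\le O(T^{1-\alpha})$.

**Proposition 6.2.** For rational input, deciding whether Greedy-LSVI has linear regret is NP-complete. It is NP-hard already with $H=1$ and two actions per state.

**Proposition 6.3.** There is an instance with countably many states that has a trap, but in which $M<\infty$ almost surely.

## 7 Conclusion

On a finite-state linear MDP, warm-started greedy learning fails exactly when a suboptimal set of actions can be enforced by a perturbation that is free on that set. Two questions remain. Our exponent $\alpha$ is very small, and we do not determine the worst sublinear rate on the exceptional hyperplanes. Proposition 6.3 also shows that infinite state spaces need a different condition.

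## A Notation and Basic Estimates

| Symbol | Meaning |
|---|---|
| $n$, $q$ | Numbers of pairs and of deterministic policies |
| $p$ | Least positive probability with which a deterministic policy visits a pair |
| $N_x^t$ | Number of samples of $x$ before episode $t$, including the warm-up |
| $u_\pi^t$ | Number of episodes before $t$ that use $\pi$ |
| $\Lambda_h$ | $\lambda\,\mathrm{Id}+\sum_xN_x^t\phi(x)\phi(x)^\top$, summed over step $h$ |
| $b_h(w)$ | $\theta_h+\sum_{s'}\mu_h(s')V_w(s')$, which depends on $w$ only through $w_{h+1}$ |
| $U_h(I)$ | Span of the step-$h$ features of a set $I$ of pairs |

Constants $C,c>0$ depend only on the instance, the noise law, $\lambda$ and the warm-up counts. We set $w_{H+1}=0$.

We draw the samples in advance. Each pair $x$ has its own i.i.d. sequence $(\xi_{x,i},s'_{x,i})_{i\ge1}$ of noises and next states, and its $i$-th sample reads entry $i$.

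We use two elementary facts. First, telescoping gives, for every $w$ and every policy $\pi$,
$$V_w(\rho)-J(\pi)=\mathbb E_\pi\sum_{h=1}^H\big[V_w(s_h)-Q_w(x_h)+e_w(x_h)\big]. \tag{3}$$

Second, both $e_w(x)=\langle\phi(x),w_h-b_h(w)\rangle$ and $P(\cdot\mid x)$ are linear in $\phi(x)$. In particular,
$$\phi(x)\in U_h(I)\ \Longrightarrow\ \text{every possible successor of $x$ is a possible successor of a pair in $I$.} \tag{4}$$

**Lemma A.1.** There is a constant $\chi$ such that $\|\Lambda_h^{-1}\phi(x)\|\le\chi/N_x^t$ whenever $N_x^t\ge1$.

*Proof.* Stewart (1989) and Todd (1990) proved that, for a matrix $A$ of full column rank, $(A^\top DA)^{-1}A^\top D$ is bounded uniformly over positive diagonal matrices $D$. Let the rows of $A$ be the sampled features, weighted by $N_x^t$. If $\lambda>0$, add the unit vectors with weight $\lambda$. The column belonging to $x$ is then $N_x^t\Lambda_h^{-1}\phi(x)$. Only finitely many matrices $A$ arise. ∎

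**Lemma A.2.** There is a random variable $\Gamma$ with finite moments of all orders such that, for all $t$, all deterministic $\pi$ and all $x\in\operatorname{supp}\pi$,
$$|e_{w^t}(x)|\le\Gamma\,(1+u_\pi^t)^{-1/4}.$$

*Proof.* Define
$$L=1+\max_x\sup_{k\ge1}k^{-3/4}\Big(\Big|\sum_{i\le k}\xi_{x,i}\Big|+\Big\|\sum_{i\le k}\big(\delta_{s'_{x,i}}-P(\cdot\mid x)\big)\Big\|_1\Big).$$
Sub-Gaussian tail bounds give $\Pr(L>1+y)\le C\sum_k\exp(-cy^2\sqrt k)$, so $L$ has all moments.

Fix $t$ and drop it from the notation. The normal equations of (1) read
$$\Lambda_h\big(w_h-b_h(w)\big)=\sum_y\phi(y)Z_y-\lambda b_h(w),\qquad Z_y=\sum_{i\le N_y}\big[\xi_{y,i}+V_w(s'_{y,i})-PV_w(y)\big].$$
We have $|Z_y|\le LN_y^{3/4}(1+\|w_{h+1}\|)$ and $\|b_h(w)\|\le C(1+\|w_{h+1}\|)$. Lemma A.1 and $\lambda\|\Lambda_h^{-1}\|\le1$ give $\|w_h\|\le CL(1+\|w_{h+1}\|)$. By backward induction, $\|w_h\|\le CL^{H-h+1}$. So every residual is at most $CL^H$ in absolute value.

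Now suppose $N_x\ge1$. By symmetry and Lemma A.1, $|\phi(x)^\top\Lambda_h^{-1}\phi(y)|\le\chi/\max(N_x,N_y)$. Hence
$$|e_w(x)|\le\sum_y\frac{\chi|Z_y|}{\max(N_x,N_y)}+\frac{\lambda\chi\|b_h(w)\|}{N_x}\le CL^HN_x^{-1/4}.$$

It remains to pass from pair counts to policy counts. The trajectories of successive episodes that use $\pi$ are i.i.d., after padding with independent copies if there are only finitely many. Let $L'\ge1$ be the least integer with the following property: for all $j\ge L'$, all $\pi$ and all $x\in\operatorname{supp}\pi$, at least $pj/2$ of the first $j$ such trajectories visit $x$. By Chernoff's bound, $L'$ has an exponential tail.

If $u_\pi^t\ge L'$, then $N_x^t\ge pu_\pi^t/2$ and the last display applies. Otherwise $1+u_\pi^t\le L'$ and the uniform bound $CL^H$ applies. In both cases $\Gamma=CL^HL'$ works. ∎

## B Proof of Theorem 4.2

We first relate (2) to traps. A feasible point with $\epsilon>0$ has $V_w=v$ on $\mathcal S(\mathcal C)$, $G(w)=\mathcal C$, and $e_w=0$ on $\mathcal C$. Conversely, a self-confirming $w$ is feasible for $\mathcal C=G(w)$ with some $\epsilon>0$. In either case, (3) shows that every policy supported in $G(w)$ has value $V_w(\rho)$. So $\epsilon^*>0$ exactly when a trap exists.

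### B.1 Sufficiency Proof

**Lemma B.1.** Let $w^\circ$ be self-confirming and let $\eta>0$. With positive probability, $\|w^t-w^\circ\|\le\eta$ and $\operatorname{supp}\pi_t\subseteq G(w^\circ)$ for all $t$.

*Proof.* Shrink $\eta$ so that any action that is greedy for a parameter within $\eta$ of $w^\circ$ is also greedy for $w^\circ$. Since the warm features span, we can write $\lambda w_h^\circ=\sum_x\beta_x\phi(x)$, with $\beta_x=0$ unless $x$ is warm. Put
$$Y_{x,i}=r(x)+\xi_{x,i}+V_{w^\circ}(s'_{x,i})-Q_{w^\circ}(x)-\beta_x\mathbf 1\{i=1\}.$$
The normal equations give
$$\Lambda_h(w_h^t-w_h^\circ)=\sum_x\phi(x)\sum_{i\le N_x^t}\big[Y_{x,i}+V_{w^t}(s'_{x,i})-V_{w^\circ}(s'_{x,i})\big]. \tag{5}$$

For $\delta>0$, let $E_x$ be the event that $|\sum_{i\le k}Y_{x,i}|\le\delta k$. We require this for all $k$ if $x\in G(w^\circ)$, and only for $k=N_x^0$ otherwise.

Each $E_x$ has positive probability. For $x\notin G(w^\circ)$, this holds because the noise has full support. For $x\in G(w^\circ)$, the variables $Y_{x,i}$ with $i\ge2$ are i.i.d. with mean $-e_{w^\circ}(x)=0$. By the strong law,
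$$\sup_{j\ge0}\Big(\Big|\sum_{i=k_0+1}^{k_0+j}Y_{x,i}\Big|-\delta j\Big)$$
is almost surely finite, and its law does not depend on $k_0\ge1$. Choose $k_0$ so that it is at most $\delta k_0/2$ with positive probability. Independently, $|Y_{x,i}|\le\delta/2$ holds for all $i\le k_0$ with positive probability. Together these two events imply $E_x$.

The events $E_x$ are independent, so their intersection has positive probability. On it, argue by induction on $t$. If earlier episodes stayed in $G(w^\circ)$, then (5) and Lemma A.1 give
$$\|w_h^t-w_h^\circ\|\le n\chi\big(\delta+\|w_{h+1}^t-w_{h+1}^\circ\|\big).$$
Thus $\|w^t-w^\circ\|\le C\delta\le\eta$ for small $\delta$, and $\operatorname{supp}\pi_t\subseteq G(w^\circ)$. ∎

If $w^\circ$ is a trap, every episode on this event loses $J^*-V_{w^\circ}(\rho)>0$. This proves part 2. It also proves the second sentence of part 1, once convergence is established.

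### B.2 Necessity Proof

We compare $w^t$ with an estimator that knows a set $I$ of pairs exactly. Write $U_h=U_h(I)$, and fix counts $N=(N_x)_{x\notin I}$ with $N_x\ge N_x^0$.

Define the *frozen estimator* $\bar w=\bar w(I,N)$ backward in $h$. The vector $\bar w_h$ minimizes the loss (1) over the affine space $b_h(\bar w)+U_h^\perp$. The loss uses targets $V_{\bar w}$ and only the first $N_x$ samples of each $x\notin I$. The minimizer is unique because, for $z\in U_h^\perp$,
$$\sum_{x\notin I}N_x\langle\phi(x),z\rangle^2\ge\sum_xN_x^0\langle\phi(x),z\rangle^2\ge c\|z\|^2. \tag{6}$$
The first-order condition says that $w=\bar w$ satisfies, for all $z\in U_h^\perp$,
$$\lambda\langle z,w_h\rangle+\sum_{x\notin I}\langle\phi(x),z\rangle\sum_{i\le N_x}\big[Q_w(x)-r(x)-\xi_{x,i}-V_w(s'_{x,i})\big]=0. \tag{7}$$

An *action difference* at step $h$ is a vector $\phi(s,a)-\phi(s,a')$ with $s\in\mathcal S_h$.

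**Lemma B.2.** Suppose $N_x\le m$ for all $x\notin I$, where $m\ge1$.

1. For every action difference $\psi\notin U_h$ and every $\varepsilon\ge0$, we have $\Pr(|\langle\psi,\bar w_h\rangle|\le\varepsilon)\le Cm\varepsilon$.
2. If $N_x^t=N_x$ off $I$ and $|e_{w^t}|\le\delta$ on $I$, then $\|w^t-\bar w\|\le Cm^{H/2}\delta$.

*Proof.* (1) Let $A$ be the compression of $\lambda\,\mathrm{Id}+\sum_{x\notin I}N_x\phi(x)\phi(x)^\top$ to $U_h^\perp$. It is invertible by (6), and $\|A\|\le Cm$. Let $\psi^\perp$ be the projection of $\psi$ on $U_h^\perp$, and put $g=A^{-1}\psi^\perp$. There are finitely many choices of $(I,\psi)$, so $\|g\|\ge c/m$.

Since the warm features span, some warm pair $y$ has $|\langle g,\phi(y)\rangle|\ge c/m$. This pair is outside $I$ because $g\perp U_h$. The noise $\xi_{y,1}$ does not affect $\bar w_{h+1}$. So by (7), $\langle\psi,\bar w_h\rangle$ is affine in $\xi_{y,1}$ with slope $\langle g,\phi(y)\rangle$. Condition on all other variables and use the bounded density.

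(2) Write $w_h^t-\bar w_h=z'+z$ with $z'\in U_h$ and $z\in U_h^\perp$. Put $\Delta=\|w_{h+1}^t-\bar w_{h+1}\|$.

For $x\in I$ we have $e_{\bar w}(x)=0$, so $|\langle\phi(x),z'\rangle|\le\delta+\Delta$. Hence $\|z'\|\le C(\delta+\Delta)$.

The parameter $w^t$ also satisfies (7), since pairs in $I$ contribute nothing in directions of $U_h^\perp$. Subtract the two equations, both tested against $z$. With $S=\sum_{x\notin I}N_x\langle\phi(x),z\rangle^2$, this gives
$$S\le(\|z'\|+\Delta)\sum_{x\notin I}N_x|\langle\phi(x),z\rangle|\le(\|z'\|+\Delta)\sqrt{nmS}.$$
By (6), $\|w_h^t-\bar w_h\|\le C\sqrt m\,(\delta+\Delta)$. Iterate over $h$. ∎

**Lemma B.3.** Let $I$ be a nonempty union of supports of deterministic policies, and let $\varepsilon\ge0$. Suppose that

- $V_{\bar w}(s)-Q_{\bar w}(s,a)\le\varepsilon$ for every $(s,a)\in I$, and
- $|\langle\psi,\bar w_h\rangle|>\varepsilon$ for every $h$ and every step-$h$ action difference $\psi\notin U_h$.

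Then $\bar w$ is self-confirming.

*Proof.* Let $(s,a)\in I$ be at step $h$, and let $a'$ be any greedy action at $s$. The two $Q_{\bar w}$-values differ by at most $\varepsilon$. So $\phi(s,a')-\phi(s,a)\in U_h$, and hence $\phi(s,a')\in U_h$.

It follows that $e_{\bar w}(s,a')=0$. By (4), every successor of $(s,a')$ is a successor of a pair in $I$, and is therefore a state of $I$. All initial states are states of $I$. Induction on $h$ gives $e_{\bar w}=0$ on $G(\bar w)$. ∎

**Proof of part 1.** There are countably many choices of $(I,N)$. By Lemma B.2(1), almost surely all of them satisfy the second condition of Lemma B.3 with $\varepsilon=0$.

Let $I$ be the union of the supports of the policies used infinitely often. Off $I$, the counts are eventually equal to some $N$. On $I$, residuals tend to zero by Lemma A.2. Lemma B.2(2) gives $w^t\to\bar w(I,N)$. Every pair in $I$ is greedy infinitely often, hence greedy in the limit. Lemma B.3 shows that the limit is self-confirming. ∎

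**Proof of part 3.** Assume there is no trap. Put $B=4(2n+H+5)$ and $R=(q+1)^2$. For a large integer $m_0$, define $m_{j+1}=m_j^B$ and $\varepsilon_j=m_j^{-2n-3}$.

**Step 1: A good event.** Let $E$ be the event that both of the following hold:

- $\Gamma\le m_0$.
- $|\langle\psi,\bar w_h(I,N)\rangle|>\varepsilon_j$ for all $j\le R$, all $I$, all $N$ with entries at most $m_j^2$, all $h$, and all step-$h$ action differences $\psi\notin U_h(I)$.

Markov's inequality and Lemma B.2(1) give
$$\Pr(E^c)\le\frac C{m_0}+C\sum_{j\le R}m_j^{2n}\cdot m_j^2\,\varepsilon_j\le\frac C{m_0}.$$
We claim that on $E$ no suboptimal policy is used more than $m_R$ times. Suppose otherwise.

**Step 2: Choosing an episode.** Consider the $q+1$ intervals $(m_{i(q+1)},m_{(i+1)(q+1)}]$ for $0\le i\le q$. One of them contains none of the $q$ total usage counts. Call it $(m_a,m_b]$.

Among the policies used more than $m_b$ times in total, let $\pi$ have the least value. It is suboptimal. Let $t$ be the episode with $\pi_t=\pi$ and $u_\pi^t=m_b$.

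One of the $q+1$ intervals $(m_l,m_{l+1}]$ with $a\le l<b$ contains none of the counts $u_{\pi'}^t$. Put $m=m_l$ and $\varepsilon=\varepsilon_l$. Call $\pi'$ *heavy* if $u_{\pi'}^t>m^B$. Then:

- $\pi$ is heavy.
- Every policy that is not heavy has been used at most $m$ times before $t$.
- Every heavy $\pi'$ has total usage above $m_a$, hence above $m_b$. So $J(\pi')\ge J(\pi)$.

**Step 3: Heavy policies are nearly greedy.** Let $I$ be the union of the supports of the heavy policies. By Lemma A.2, $|e_{w^t}|\le\delta:=m^{1-B/4}$ on $I$.

Applying (3) to the greedy policy $\pi$ gives $V_{w^t}(\rho)\le J(\pi)+H\delta$. Applying it to a heavy $\pi'$ then gives
$$\mathbb E_{\pi'}\sum_h\big[V_{w^t}(s_h)-Q_{w^t}(x_h)\big]\le J(\pi)-J(\pi')+2H\delta\le2H\delta .$$
The summands are nonnegative. Hence $V_{w^t}(s)-Q_{w^t}(s,a)\le2H\delta/p$ for every $(s,a)\in I$.

**Step 4: Producing a trap.** Off $I$ we have $N_x^t\le N_x^0+qm\le m^2$. Let $\bar w$ be the frozen estimator for these counts. Lemma B.2(2) gives
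$$\|w^t-\bar w\|\le Cm^H\delta=C\varepsilon/m .$$
For large $m_0$, Step 3 now implies the first condition of Lemma B.3. The event $E$ supplies the second. So $\bar w$ is self-confirming. Also $V_{\bar w}(\rho)\le J(\pi)+C\varepsilon/m<J^*$ for large $m_0$. Thus $\bar w$ is a trap, a contradiction.

We have shown that $\Pr(M>q\,m_0^{B^R})\le C/m_0$ for all large $m_0$. Therefore $\Pr(M>k)\le Ck^{-\alpha}$ with $\alpha=B^{-R}$. It follows that $M<\infty$ almost surely and that
$$\mathrm{Reg}(T)\le C\,\mathbb E\min(M,T)=O(T^{1-\alpha}).\qquad∎$$

## C Proof of Theorems 5.1 and 5.2

For a regular policy $\pi$, let $K_\pi$ be the set of $w$ whose unique greedy policy is $\pi$. It is a nonempty open polyhedral cone.

On the closure $\overline K_\pi$ we have $e_w(x)=\langle\phi(x),(A_\pi w-\theta)_h\rangle$, where
$$(A_\pi w)_h=w_h-\sum_{s'}\mu_h(s')\,\langle\phi(s',\pi(s')),w_{h+1}\rangle .$$
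The linear map $A_\pi$ is block triangular with identity diagonal, so it is invertible. Define
$$F_\pi=\prod_hU_h(\operatorname{supp}\pi)^\perp,\qquad O_\pi=A_\pi K_\pi+F_\pi .$$
Here $F_\pi$ is the space of perturbations that are free under $\pi$. The set $O_\pi$ is open and convex, and its closure is the polyhedral cone $A_\pi\overline K_\pi+F_\pi$. So its boundary lies in finitely many hyperplanes.

**Lemma C.1.**

1. If $\theta\in O_\pi$ for some suboptimal regular $\pi$, then $K_\pi$ contains a trap.
2. If $\theta\notin\overline O_\pi$ for every suboptimal regular $\pi$, then $M$ has finite moments of all orders.

*Proof.* (1) Some $w\in K_\pi$ has $A_\pi w-\theta\in F_\pi$. Its residual vanishes on $G(w)=\operatorname{supp}\pi$. By (3), $V_w(\rho)=J(\pi)<J^*$.

(2) The seminorm $z\mapsto\max_{x\in\operatorname{supp}\pi}|\langle\phi(x),z_h\rangle|$ has kernel $F_\pi$. For $w\in K_\pi$, the distance from $A_\pi w-\theta$ to $F_\pi$ is at least $\operatorname{dist}(\theta,O_\pi)>0$. So there is $\gamma>0$ such that $\max_{x\in\operatorname{supp}\pi}|e_w(x)|\ge\gamma$ for all suboptimal regular $\pi$ and all $w\in K_\pi$.

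Apply Lemma B.2(1) with $I=\emptyset$ and $\varepsilon=0$ to each of the countably many count vectors. Almost surely no ties ever occur, so $\pi_t$ is regular and $w^t\in K_{\pi_t}$ for all $t$. By Lemma A.2, each suboptimal policy is used at most $(\Gamma/\gamma)^4$ times. ∎

**Proof of Theorem 5.1.** If $\theta$ lies on no boundary $\partial O_\pi$, one of the two cases of Lemma C.1 applies. In the first, Theorem 4.2 gives linear regret. In the second, the regret is bounded, so Theorem 4.2 excludes a trap. ∎

**Proof of Theorem 5.2.** The implication (1) ⇒ (2) is immediate.

(3) ⇒ (1). Here $F_\pi=\{0\}$ for every regular $\pi$. If $\theta\in\overline O_\pi$, then some $w\in\overline K_\pi$ has $e_w\equiv0$, and identity (3) shows that $\pi$ is optimal. So Lemma C.1(2) applies to every $\theta$.

(2) ⇒ (3). Suppose a regular $\pi$ violates the spanning condition, and let $h$ be the first step at which it does. Then $\pi$ visits every state of $\mathcal S_h$. For $h=1$ this is reachability, and for $h>1$ it follows from (4) at step $h-1$.

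Choose a step-$h$ pair $(s,a)$ and a vector $z\perp U_h(\operatorname{supp}\pi)$ with $\langle\phi(s,a),z\rangle>0$. Let $\pi'$ agree with $\pi$ except that $\pi'(s)=a$.

Start from any $\theta\in O_\pi$ and add $\kappa z$ to $\theta_h$. The parameter stays in $O_\pi$ and $J(\pi)$ is unchanged, while $J(\pi')\to\infty$ as $\kappa\to\infty$. So the open set $\{\theta\in O_\pi:J(\pi')>J(\pi)\}$ is nonempty. By Lemma C.1(1), the regret is linear throughout this set, which has positive measure. ∎

## D Proofs for Section 6

### D.1 Proof of Proposition 6.1

(1) The parameter $w=-\mathbf e_2$ is a trap, with greedy actions $\pm\mathbf e_1$. Any parameter that predicts a suboptimal action correctly has $w_1=0$, so $\mathbf e_1$ and $-\mathbf e_1$ are tied.

(2) Let $w$ be self-confirming. If one of $\pm\mathbf e_1$ is greedy, then $w_1=0$, which forces $w_2=0$. But then $\mathbf e_2$ is greedy and has a nonzero residual. So only $\pm\mathbf e_2$ can be greedy. This gives $w_2=1$, and the greedy action is optimal. Hence there is no trap, and Theorem 4.2(3) applies.

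For the lower bound, put $\varepsilon=T^{-1/2}$. While only $\pm\mathbf e_1$ are played, the second coordinate of the estimate keeps its warm-up value $1+\xi$. By symmetry of the noise, the first coordinate in episode $k$ can be written $W_k/k$, where $W$ is a standard Brownian motion independent of $\xi$. So all $T$ episodes lose 1 if
$$|1+\xi|\le\varepsilon\qquad\text{and}\qquad|W_k|>\varepsilon k\quad\text{for }k=1,\dots,T .$$
The first event has probability at least $cT^{-1/2}$.

For the second event, let $k_0=\lfloor T^{1/3}/10\rfloor$, with $T$ large. A union bound gives
$$\Pr\big(|W_k|\le\varepsilon k\text{ for some integer }1\le k\le k_0\big)\le\varepsilon k_0^{3/2}<0.04 .$$
Also $\Pr(W_{k_0}\ge\sqrt{k_0})>0.15$. So with probability at least $0.1$, the condition holds up to $k_0$ and $W_{k_0}-\varepsilon k_0\ge\sqrt{k_0}/2$.

It then suffices that a Brownian motion with drift $-\varepsilon$, started at $\sqrt{k_0}/2$, stays positive for time $T$. By the reflection formula, this has probability
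$$\Phi(y-1)-e^{2y}\Phi(-y-1),\qquad y=\tfrac12\sqrt{k_0/T}=\Theta(T^{-1/3}),$$
where $\Phi$ is the standard normal distribution function. This expression vanishes at $y=0$, and its derivative there is $2\Phi'(1)-2\Phi(-1)>0$. So it is at least $cT^{-1/3}$. Therefore
$$\mathrm{Reg}(T)\ge cT\cdot T^{-1/2}\cdot T^{-1/3}=cT^{1/6}.\qquad∎$$

### D.2 Proof of Proposition 6.2

For membership in NP, guess a support $\mathcal C$. Check by dynamic programming that the policy randomizing uniformly over $\mathcal C$ has this support and is suboptimal. Then solve (2).

For hardness, take a 3-CNF formula. Use one coordinate for each literal $\ell$ and one extra coordinate $0$. Let $\theta=\mathbf e_0$. Create the following equally likely states:

- For each variable $y$, a state with actions $\mathbf e_y$ and $\mathbf e_{\neg y}$.
- For each literal $\ell$, a state with actions $\mathbf 0$ and $2\mathbf e_0-\mathbf e_\ell$. The second has mean $2$.
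- For each clause, a state with actions $\mathbf 0$ and $\sum_{\ell\in\text{clause}}\mathbf e_\ell-\mathbf e_0$. The second has mean $-1$.

Dividing all features by 3 enforces the norm bound and does not affect traps, so we omit this factor.

Suppose $w$ is a trap. The variable states force $\max(w_y,w_{\neg y})=0$ for each $y$.

If $w_0\ge0$, then every action $2\mathbf e_0-\mathbf e_\ell$ is greedy, so $2w_0-w_\ell=2$ for all $\ell$. Taking a literal with $w_\ell=0$ gives $w_0=1$. Then $w=\theta$, which is not a trap. Hence $w_0<0$.

A nonzero clause action cannot be greedy, because its estimate would be nonnegative while its mean is $-1$. So $\sum_{\ell\in\text{clause}}w_\ell<w_0<0$ for each clause. Declare the literals with $w_\ell<0$ true. No two of them are complementary, and every clause contains one. So the formula is satisfiable.

Conversely, take a satisfying assignment. Set $w_0=-2$, $w_\ell=-3$ for true literals, and $w_\ell=0$ for false ones. The greedy action is the false literal in each variable state, and $\mathbf 0$ in every other state. All these actions are predicted correctly, and the literal states lose 2. So $w$ is a trap. ∎

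### D.3 Proof of Proposition 6.3

State $k\ge1$ has probability $2^{-k}$ and actions $2^{-k}\mathbf e_1$ and $\pm\mathbf e_2$. Let $\theta=(1,1)$. Then $w=(1,0)$ is a trap.

The two coordinates are estimated separately. The first estimate is $1+\sum_ia_i\xi_i/\sum_ia_i^2$, where the $a_i$ are the sampled multiples of $\mathbf e_1$. By martingale convergence and the martingale strong law, it converges almost surely, and its limit is 1 if $\sum_ia_i^2=\infty$.

Suppose $\pm\mathbf e_2$ were played only finitely often. The second estimate would freeze at an almost surely nonzero value. One of $\pm\mathbf e_2$ would then be greedy in every state with large $k$, and these states recur infinitely often. This is a contradiction, so the second estimate tends to 1.

The first action is therefore eventually played in only finitely many states. If it were played infinitely often, then $\sum_ia_i^2=\infty$ and the first estimate would tend to 1. The action would then stop being greedy, again a contradiction. Hence $\mathbf e_2$ is eventually the only action played.

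From then on the first estimate is constant, and almost surely it equals no $2^k$. If it exceeded $2$, the first action would keep being played in state 1. So it is below $2$, and $\mathbf e_2$ is eventually greedy in every state. Thus $M<\infty$ almost surely. ∎
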